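# A Short Convergence Proof for Privacy-Enhanced Federated Learning on Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** HW-DPFL is a federated learning algorithm of Tan, Wu and Tao that combines Hellinger-distance weights with Gaussian noise. Its convergence theorem is false as printed, because a geometric sum is bounded by $\mu\eta$ instead of $1/(\mu\eta)$. We give a counterexample and a one-page proof of the corrected theorem. The proof tracks the clients' individual distances to the optimum, so it needs neither a bound on the divergence between clients nor a bound on the variance of client sampling. It also gives more: the sampling term disappears, the dependence on the number of local steps becomes linear, and the privacy term loses a factor equal to the training time.

**Keywords:** federated learning; convergence analysis; differential privacy; non-IID data

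**MSC:** 90C25; 90C15; 68W15

## 1. Introduction

In federated learning (FL), clients take several stochastic gradient steps on their own data, after which a parameter server (PS) averages their models [1]. With non-IID data, these steps pull the models towards different minimizers, and noise added for privacy is a further source of error. Tan, Wu and Tao [2] addressed both issues with the HW-DPFL algorithm. Their main result, Theorem 3 of [2], bounds its error for smooth, strongly convex objectives.

Their proof adapts that of Li et al. [3], which builds on Stich [4]. It follows a virtual average of the local models. The gradients are not evaluated at this average, so the proof must estimate cross terms and the divergence between clients. Partial participation then requires a separate variance lemma. Qu et al. [5] obtain sharper rates within the same scheme. Contraction methods [6–8] avoid bounded gradients, but they first establish convergence to a fixed point or stationary law and then estimate its bias.

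Our starting point is an idea of Rahimi and Kalogerias [9,10], who study convex Lipschitz losses on a compact set. They follow each client separately and treat aggregation by Jensen's inequality. Their estimate charges the full gradient bound at every step, which is too much to recover the theorem of [2]. We show how to avoid this loss. We also compare each local loss with its value at the start of the round, a device familiar from incremental subgradient methods [11].

This paper makes three contributions:

(1) We prove the corrected convergence theorem of [2] directly from the definitions, using no lemma from earlier work;

(2) We obtain a bound that is termwise no larger, holds for a wider range of step sizes, and has no client-sampling term;

(3) We show that the correction is necessary, as is an unbiasedness condition used implicitly in [2], and we quantify the error when that condition fails.

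Sections 2 and 3 fix the notation and the algorithm. Section 4 gives the proof, and Section 5 gives the examples. Section 6 compares the argument with earlier ones, and Section 7 concludes.

## 2. Preliminary

### 2.1. Federated Learning

There are $N$ clients. Client $k$ has $n_k$ samples and an empirical loss $F_k:\mathbb R^d\to\mathbb R$. The objective is

$$F(w)=\sum_{k=1}^N p_kF_k(w),\qquad p_k=\frac{n_k}{\sum_j n_j}. \tag{1}$$

We write $w^*$ for the minimizer of $F$, and $F^*$ and $F_k^*$ for the minimum values of $F$ and $F_k$. Norms are Euclidean. The symbol $\mathbb E$ denotes expectation, while $E$ is the number of local steps in a round.

### 2.2. Differential Privacy

Client $k$ perturbs its upload by $Z^k\sim\mathcal N(0,\sigma_k^2I_d)$. For privacy parameters $(\varepsilon,\delta)$, step size $\eta$, batch size $b$ and gradient bound $G$, the choice in [2] is

$$\sigma_k^2=\frac{32\gamma_k^2\eta^2E^2G^2\log(1.25\gamma_k/\delta)}{\varepsilon^2},\qquad \gamma_k=\frac{Eb}{n_k}. \tag{2}$$

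Our results hold for all $\sigma_k\ge0$, and hence for (2). We neither use nor examine the privacy theorems of [2].

### 2.3. Impact of Non-IID Data

As in [2,3], heterogeneity is measured by

$$\Gamma=F^*-\sum_k p_kF_k^*=\sum_k p_k\big(F_k(w^*)-F_k^*\big)\ge0. \tag{3}$$

## 3. System Model

Let $h_k$ be the Hellinger distance between the label distribution of client $k$ and the balanced distribution. In each round, the PS draws a uniformly random set $S$ of $M$ clients and uses the weights

$$\tau_k=\frac{h_k}{\sum_{j\in S}h_j}\quad(k\in S),\qquad \tau_k=0\quad(k\notin S). \tag{4}$$

The denominator is assumed positive, so $\tau$ is a random probability vector.

For the analysis, we let all clients train and draw $S$ at the end of the round. Selection is independent of training, so this does not change the law of the PS model. As in the proof in [2], $t$ counts local steps. All clients start at $w_0^k=w_0$, where $\mathbb E\|w_0\|^2<\infty$. With $g_t^k$ denoting the mini-batch gradient of client $k$ at $w_t^k$, HW-DPFL is

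$$v_{t+1}^k=w_t^k-\eta g_t^k,\qquad
w_{t+1}^k=\begin{cases}v_{t+1}^k,& E\nmid t+1,\\[2pt] \sum_j\tau_j\,(v_{t+1}^j+Z^j),& E\mid t+1.\end{cases} \tag{5}$$

At each aggregation, $\tau,Z^1,\dots,Z^N$ are drawn afresh, independently of one another and of everything computed so far. Noise is added on upload, as in Equations (9) and (10) of [2]. Appendix B treats noise at every local step.

Put $\hat w_t=\sum_k\tau_kw_t^k$, using the weights of the first aggregation after time $t$. When $E\mid t$, this is the model held by the PS.

## 4. Convergence Analysis

We first state the assumptions and the bound claimed in [2].

**Assumption 1.** *For all $k$ and $0\le t<T$, $\mathbb E\|g_t^k\|^2\le G^2$.*

**Assumption 2.** *For all $k,x,y$, $F_k(x)\le F_k(y)+\langle\nabla F_k(y),x-y\rangle+\frac L2\|x-y\|^2$.*

**Assumption 3.** *There is $\mu>0$ such that, for all $k,x,y$, $F_k(x)\ge F_k(y)+\langle\nabla F_k(y),x-y\rangle+\frac\mu2\|x-y\|^2$.*

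**Assumption 4.** *Given the history up to time $t$, the errors $\xi_t^k=g_t^k-\nabla F_k(w_t^k)$ are centered and independent across clients. Moreover, $\mathbb E\|\xi_t^k\|^2\le\rho_k^2$.*

**Assumption 5.** *Aggregation is unbiased: $\mathbb E\tau_k=p_k$ for all $k$.*

Assumptions 1–4 are those of [2], except that we need the gradient bound only in mean square. Independence across clients is used there in Equation (A22).

Assumption 5 is not listed in [2], but the proof relies on it: Equation (31) there postulates unbiased aggregation, and Equation (A16) identifies the aggregated objective with $F$. That proof also requires $\eta<1/(L(M+1))$, just before Equation (A15).

Define

$$V=\sum_k\mathbb E[\tau_k^2]\rho_k^2,\qquad \Lambda=d\sum_k\mathbb E[\tau_k^2]\sigma_k^2,\qquad \Delta_0=\mathbb E\|w_0-w^*\|^2,$$

$$\Psi=2(E-1)^2\eta^2G^2+2(M+2)\eta^2L\Gamma+\eta^2V,\qquad \Xi=\frac{N-M}{N-1}\,\frac4M\,\eta^2E^2G^2 .$$

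In [2], the sums defining $V$ and $\Lambda$ appear without expectations, although they may depend on $S$. Our values agree with those sums when they are constant, and never exceed their maxima over $S$.

Theorem 3 of [2] asserts that

$$\mathbb EF(\hat w_T)-F^*\le\frac L2\,\mathbb E\|\hat w_T-w^*\|^2\le\frac L2\Big[(1-\mu\eta)^T\Delta_0+c\,(\Psi+T\Lambda+\Xi)\Big] \tag{6}$$

with $c=\mu\eta$. This factor arises in Equation (36) of [2] as a bound for a geometric sum with ratio $1-\mu\eta$, and it should be $c=1/(\mu\eta)$. Section 5 shows that no proof can give the printed value in general.

We need one standard estimate for an exact gradient step.

**Lemma 1.** *Under Assumptions 2 and 3, for every $w$ and every $\eta>0$,*

$$\begin{aligned}\|w-\eta\nabla F_k(w)-w^*\|^2\le{}&(1-\mu\eta)\|w-w^*\|^2+2\eta(1-L\eta)\big(F_k(w^*)-F_k(w)\big)\\&+2L\eta^2\big(F_k(w^*)-F_k^*\big).\end{aligned}$$

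Appendix A proves this by expanding the square.

**Theorem 1.** *Let Assumptions 1–5 hold, and let $0<\eta\le1/L$ and $T\ge1$. Put*

$$\Psi_0=2(E-1)\eta^2G^2+2\eta^2L\Gamma+\eta^2V,\qquad c_T=\sum_{j=0}^{T-1}(1-\mu\eta)^j\le\min\Big\{T,\frac1{\mu\eta}\Big\}.$$

*Then*

$$\mathbb EF(\hat w_T)-F^*\le\frac L2\,\mathbb E\|\hat w_T-w^*\|^2\le\frac L2\Big[(1-\mu\eta)^T\Delta_0+c_T(\Psi_0+\Lambda)\Big]. \tag{7}$$

**Proof of Theorem 1.** If a family of random vectors $(a^k)$ is independent of $\tau$, then Jensen's inequality and Assumption 5 give

$$\mathbb E\Big\|\sum_k\tau_ka^k\Big\|^2\le\mathbb E\sum_k\tau_k\|a^k\|^2=\sum_kp_k\,\mathbb E\|a^k\|^2. \tag{8}$$

We therefore track $\Delta_t=\sum_kp_k\mathbb E\|w_t^k-w^*\|^2$. Fix $t<T$ and write

$$s=t\bmod E,\qquad y^k=w_t^k-\eta\nabla F_k(w_t^k),\qquad Y=\sum_kp_k\,\mathbb E\|y^k-w^*\|^2.$$

*The exact step.* At time $t-s$, all clients held the same point $x$, so $w_t^k=x-\eta\sum_{j=t-s}^{t-1}g_j^k$. Since $\nabla F_k(x)$ is the conditional mean of $g_{t-s}^k$, we have $\mathbb E\|\nabla F_k(x)\|^2\le G^2$. Convexity and the Cauchy–Schwarz inequality yield

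$$\sum_kp_k\,\mathbb EF_k(w_t^k)\ge\mathbb EF(x)-\eta\sum_kp_k\sum_{j=t-s}^{t-1}\mathbb E\langle\nabla F_k(x),g_j^k\rangle\ge F^*-s\eta G^2. \tag{9}$$

Apply Lemma 1 at $w_t^k$, take expectations, and average with the weights $p_k$. By (3), (9) and $0\le1-L\eta\le1$,

$$Y\le(1-\mu\eta)\Delta_t+2s\eta^2G^2+2\eta^2L\Gamma. \tag{10}$$

*The noise.* If $s\le E-2$, then $w_{t+1}^k=y^k-\eta\xi_t^k$. The error is conditionally centered, and $\mathbb E\|\xi_t^k\|^2\le\mathbb E\|g_t^k\|^2\le G^2$. Hence

$$\Delta_{t+1}\le Y+\eta^2G^2. \tag{11}$$

If $s=E-1$, then every client receives $\sum_k\tau_ky^k+\sum_k\tau_k(Z^k-\eta\xi_t^k)$. Given $\tau$ and the history up to time $t$, all the $Z^k$ and $\xi_t^k$ are independent and centered. Their variances add, and (8) gives

$$\Delta_{t+1}\le\mathbb E\Big\|\sum_k\tau_k(y^k-w^*)\Big\|^2+\eta^2V+\Lambda\le Y+\eta^2V+\Lambda. \tag{12}$$

*The recursion.* In the first case $2s+1\le2(E-1)$, and in the second $2s=2(E-1)$. Thus (10) gives, in both cases,

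$$\Delta_{t+1}\le(1-\mu\eta)\Delta_t+\Psi_0+\Lambda.$$

Since $\mu\eta\le L\eta\le1$, we may iterate this inequality. By (8), $\mathbb E\|\hat w_T-w^*\|^2\le\Delta_T$, which proves the second inequality in (7). The first follows from Assumption 2 and $\nabla F(w^*)=0$. □

**Corollary 1** (Theorem 3 of [2], corrected)**.** *Under the hypotheses of Theorem 1, (6) holds with $c=c_T$, and hence with $c=1/(\mu\eta)$. It holds even with the printed value $c=\mu\eta$ whenever $\mu^2\eta^2T\Lambda\ge\Psi_0+\Lambda$.*

**Proof of Corollary 1.** We have $\Psi_0\le\Psi$, $\Lambda\le T\Lambda$ and $\Xi\ge0$. Under the last condition, $c_T(\Psi_0+\Lambda)\le\mu\eta\,T\Lambda$. □

If $T$ is read as the number of rounds, applying Theorem 1 to $TE$ steps again gives (6) with $c=1/(\mu\eta)$.

Hellinger weights need not satisfy Assumption 5. Biased participation is known to leave a residual error [12], and the same proof measures it.

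**Theorem 2.** *Omit Assumption 5 from Theorem 1, and put*

$$q_k=\mathbb E\tau_k,\quad F_q=\sum_kq_kF_k,\quad \Gamma_q=\min F_q-\sum_kq_kF_k^*,\quad \beta=F_q(w^*)-\min F_q.$$

*Then (7) holds with $\Gamma_q$ in place of $\Gamma$ and with $2\beta/\mu$ added inside the brackets.*

**Proof of Theorem 2.** Replace $p_k$ by $q_k$ in (8), $\Delta_t$ and $Y$. Inequalities (11) and (12) are unchanged, and the lower bound in (9) becomes $\min F_q-s\eta G^2$. The last two terms of Lemma 1 now contribute at most

$$2\eta(1-L\eta)(\beta+s\eta G^2)+2L\eta^2(\beta+\Gamma_q)\le2\eta\beta+2s\eta^2G^2+2\eta^2L\Gamma_q .$$

After iteration, the additional term is $2\eta\beta c_T\le2\beta/\mu$. □

## 5. Examples

Take $N=2$, $d=b=1$, $n_1=n_2$ and $w_0=0$, with the loss $\frac12(w-u)^2$ on samples $u\in\{-1,1\}$. Each step draws a fresh uniform local sample. Then $L=\mu=1$, and we take $0<\eta<1/3$, as allowed in [2]. The loss ignores the labels, so they can be assigned to make $h_1$ and $h_2$ equal or unequal. In each example, $F(w)=\frac12(w^2+1)$ and $w^*=0$.

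**(1) The printed factor is wrong.** Let $M=2$, $E=1$ and $h_1=h_2>0$, and give each client equally many samples of each sign. Then $\rho_k=1$, $\Gamma=\Xi=0$ and $\Psi=\Psi_0=\eta^2/2$. The iteration is

$$\hat w_{t+1}=(1-\eta)\hat w_t+\tfrac12\sum_{k=1}^2(\eta u_t^k+Z^k),$$

where the $u_t^k$ are independent uniform signs. Therefore

$$\mathbb E\hat w_T^2=(\Psi+\Lambda)\sum_{j=0}^{T-1}(1-\eta)^{2j}. \tag{13}$$

For $T=1$, every gradient used has absolute value $1$, so Assumption 1 holds even surely. The printed form of (6) reads $\Psi+\Lambda\le\eta(\Psi+\Lambda)$, which is false at every noise level.

The sum in (13) is at least $c_T/2$, so here (7) is sharp within a factor of two for every $T$. For $\sigma_k=0$, we have $|g_t^k|\le2$ at all times. Letting $T\to\infty$ then shows that any factor $c$ in (6) that is independent of $T$ must exceed $1/(2\mu\eta)$.

**(2) Assumption 5 is needed.** Give client 1 only samples $+1$ and client 2 only samples $-1$, and let $\sigma_k=0$. Then $\rho_k=0$ and $\Gamma=1/2$, and we may take $G=2$. Let $M=2$, $E=1$ and $\theta=\tau_1-\tau_2\ne0$. Then

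$$\hat w_T=\theta\big(1-(1-\eta)^T\big)\longrightarrow\theta.$$

Even with $c=1/(\mu\eta)$, inequality (6) would give $\hat w_T^2\le4\eta$. This fails for large $T$ when $\eta<\theta^2/4$. Here $\beta=\theta^2/2$, so the term $2\beta/\mu$ in Theorem 2 equals the limiting squared error.

**(3) The linear dependence on $E$ is needed.** Keep the data and $\sigma_k=0$ from the second example, but take $M=1$ and $h_1,h_2>0$, so that Assumption 5 holds. With $a=(1-\eta)^E$, one round maps $x$ to $ax+(1-a)u$, where $u$ is a uniform sign. The mean squared error of the PS model tends to $(1-a)/(1+a)$, which is asymptotic to $E\eta/2$ as $\eta\to0$. Theorem 1 bounds it by $(8E-7)\eta$.

## 6. Discussion

Table 1 shows what replaces each part of the argument in [2], whose structure is that of [3].

**Table 1.** Comparison of the two proofs.

| Task | Equations in [2] | This paper |
|---|---|---|
| Descent estimate, with cross terms | (A5)–(A18) | Lemma 1 and (9) |
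| Divergence between clients | (A19)–(A21) | Not needed |
| Variance of client sampling | (32)–(35), using a quoted lemma | Not needed; (8) suffices |
| Gradient and privacy noise | (A3), (A4), (A22)–(A25) | (11) and (12) |

The closest earlier argument is that of Rahimi and Kalogerias [9,10]. Inequality (8) is their "sample-to-model inequality" [9], written for general weights, and the strategy of following individual clients is also theirs. Our proof differs from that of [9] in three respects:

(1) We separate the noise of the last local step before applying Jensen's inequality. This preserves the squared weights in $V$ and $\Lambda$;

(2) We bound the exact gradient step through $\Gamma$ rather than $G$. Together with the first point, this removes $G$ from the bound when $E=1$, as (6) requires when $M=N$;

(3) We need only the one-sided estimate (9), which follows from convexity. It replaces their parameter-divergence lemma and its Lipschitz corollary, and it requires no compact domain.

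Theorem 1 is not the sharpest known bound in every regime. For $E>1$, its $G^2$ term does not decrease with $M$, and the same is true of the $G^2$ term in $\Psi$. The longer analysis in [5] obtains such a speedup.

## 7. Conclusions

The convergence theorem for HW-DPFL holds, under the conditions used in its original proof, once the factor $\mu\eta$ is replaced by its reciprocal. A stronger bound follows from one expansion of a square, one convexity estimate and Jensen's inequality. The proof uses the Hellinger weights only as an independent random probability vector, so it applies equally to any other aggregation rule of that form.

## Appendix A

**Proof of Lemma 1.** The left-hand side equals

$$\|w-w^*\|^2+2\eta\langle\nabla F_k(w),w^*-w\rangle+\eta^2\|\nabla F_k(w)\|^2 .$$

By Assumption 3, the middle term is at most $2\eta(F_k(w^*)-F_k(w))-\mu\eta\|w-w^*\|^2$. Assumption 2, with $y=w$ and $x=w-\nabla F_k(w)/L$, gives $F_k^*\le F_k(w)-\|\nabla F_k(w)\|^2/(2L)$. Regrouping as in [3], the last term is therefore at most

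$$2L\eta^2\big(F_k(w)-F_k^*\big)=2L\eta^2\big(F_k(w^*)-F_k^*\big)-2L\eta^2\big(F_k(w^*)-F_k(w)\big).$$

Adding the two bounds proves the lemma. □

## Appendix B

The pseudocode in [2] can also be read as adding fresh noise $Z_t^k$ at every local step. Under this reading, (9) gains the terms $\langle\nabla F_k(x),Z_j^k\rangle$, which have mean zero. Inequality (12) is unchanged, and (11) gains $\Lambda'=d\sum_kp_k\sigma_k^2$. Since $\tau_k^2\le\tau_k$, we have $\Lambda\le\Lambda'$, so Theorem 1 holds with $\Lambda'$ in place of $\Lambda$.

Suppose in addition that the $\sigma_k$ are equal, as (2) gives for datasets of equal size. Then $\Lambda'\le M\Lambda$, because $\sum_k\tau_k^2\ge1/M$. The step-size condition of [2] implies $M<1/(\mu\eta)$, and hence

$$c_T\Lambda'\le TM\Lambda\le\frac{T\Lambda}{\mu\eta}.$$

Thus (6) with $c=1/(\mu\eta)$ holds in this case as well.
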